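# Fundamental Limits of Scalar Quantization for Gaussian Model Aggregation with Many Workers: A Fisher Information Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradients in distributed learning are often quantized one coordinate at a time. Zhang, Tao, Wang and Xu gave the sum-rate-distortion function of unbiased aggregation for Gaussian gradients and unrestricted encoders. We study how closely scalar quantization followed by ideal Slepian–Wolf coding can approach it. Consider $K$ identical workers with gradient variance $\sigma_X^2$, noise variance $\sigma_N^2$ and distortion $(1+\rho)\sigma_N^2/K$. We express the minimum rate per worker, as $K\to\infty$, as an optimization over one randomized quantizer. We solve this problem in the limit $\sigma_X/\sigma_N\to\infty$, where a dithered uniform quantizer is optimal at every rate. The same argument solves Gaussian Wyner–Ziv coding with scalar quantizers in that limit. As $\rho\to\infty$, the many-worker rate exceeds the unrestricted one by a factor that lies in $(1,2]$ for every $\sigma_X>0$. This factor tends to $2$ as $\sigma_X/\sigma_N\to\infty$ and to $1$ as $\sigma_X/\sigma_N\to0$. We also give an explicit converse for every number of workers, block length and variance ratio.

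## I. Introduction

Large models are commonly trained by many workers, which compute stochastic gradients and send them to a parameter server in every round. The gradients are long, so they must be compressed. Simple compressors such as SignSGD [2] treat each coordinate separately.

Zhang, Tao, Wang and Xu [1] supplied a benchmark for such methods. They modelled aggregation as a quadratic Gaussian CEO problem [3]–[5] with an unbiased estimator and derived its sum-rate-distortion function. They split the excess rate of SignSGD into a small part, recoverable by vector quantization, and a large part, recoverable by Slepian–Wolf coding [6]. Their experiments also favour a low rate per worker.

This raises a question. If Slepian–Wolf coding is ideal but quantization remains scalar, what is the best quantizer, and how far is it from the benchmark?

At high resolution, uniform quantizers are asymptotically optimal and lose about a quarter of a bit per sample, with or without side information [7], [8]. Dithered quantizers have a bounded additive loss at all rates [9], but an additive bound says little when the rate is small. For a single Gaussian source, Marco and Neuhoff [10] showed that entropy-coded scalar quantization has no first-order loss at low rate. One might expect the same in aggregation.

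Existing converses do not decide the matter. The Fisher information bound of Barnes and Özgür [11] applies to vector encoders too, so it cannot separate them from scalar ones. Results on one-bit estimation [12], correlated quantization [13] and unbiased one-bit compression [14] constrain the number of output levels rather than the entropy left after Slepian–Wolf coding. Moreover, a quantizer used with side information may have disconnected cells, so a converse must handle arbitrary measurable sets. To our knowledge, no sharp converse was known outside the high-resolution regime.

Our contributions, all for the Gaussian model with ideal Slepian–Wolf coding, are as follows.

- *Rate-distortion analysis:* For identical workers, we characterize the limiting rate per worker as $K\to\infty$. The achieving estimator is exactly unbiased for every value of the gradient.
- *Optimal quantizer:* We prove a sharp inequality between the entropy and the Fisher information of a Gaussian-smoothed subset of the line. It shows that uniform quantization is optimal at every rate in the limit $\sigma_X/\sigma_N\to\infty$, both for many-worker aggregation and for Wyner–Ziv coding.
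- *Communication cost analysis:* With many workers at low rate, scalar quantization has a first-order loss whenever $\sigma_X>0$. The loss factor is at most two and tends to two as $\sigma_X/\sigma_N\to\infty$.

Section II recalls the model, and Section III formulates the problem. Section IV gives the sum rate, Section V evaluates it, and Section VI compares it with the benchmark. Section VII concludes. The longer proofs are in the appendices.

## II. Basics of Model Aggregation

### A. System Model

We use the single-layer model of [1] with identical workers. The global gradient $X^n$ has i.i.d. $\mathcal N(0,\sigma_X^2)$ entries. Worker $k\in\{1,\dots,K\}$ observes
$$Y_{k,i}=X_i+N_{k,i},\qquad i=1,\dots,n,$$
where the noises are i.i.d. $\mathcal N(0,\sigma_N^2)$ and independent of $X^n$. Both variances are positive. The server's estimate must satisfy
$$\mathbb E[\hat X^n\mid X^n=x^n]=x^n\ \text{ for all }x^n,\qquad \frac1n\mathbb E\|\hat X^n-X^n\|^2\le D. \tag{1}$$
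We assume $D>\sigma_N^2/K$ and put
$$\rho=\frac{KD}{\sigma_N^2}-1,\qquad s=\frac{\sigma_N}{\sigma_X}.$$
Large $\rho$ means a low rate per worker. Small $s$ means strongly correlated local gradients.

Logarithms are natural. We write $Z$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $\eta(t)=-t\log t$.

### B. Sum Rate with Unrestricted Encoders

The sum-rate-distortion function of [1, Corollary 2] is
$$R_{\rm sum}(D)=K r_\star(\rho)+\frac12\log\Big(1+\frac{\sigma_X^2}{D}\Big),\qquad r_\star(\rho)=\frac12\log\Big(1+\frac1\rho\Big). \tag{2}$$
For fixed $\rho$ and $s$, the second term is $O(\log K)$. Thus $r_\star(\rho)$ is the limiting rate per worker. We use (2) only for comparison.

## III. Problem Formulation

### A. Rate-Distortion Problem for Scalar Quantization

All parties share a seed $U$ that is independent of the gradients. A *scalar code* forms indices
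$$C_{k,i}=q_{k,i}(Y_{k,i};U),$$
where each $q_{k,i}$ is measurable and has a countable range. The estimate $\hat X^n$ is any function of $U$ and the array $\mathbf C$ of all indices.

This class includes signs, stochastic rounding to fixed levels, threshold and random sparsification, and correlated dithers. Private randomness can be moved into the seed without increasing the rate defined below. The class excludes operations in which one index depends on several coordinates, such as division by the observed norm.

The sum rate of a scalar code is $\frac1nH(\mathbf C\mid U)$, the Slepian–Wolf sum rate of its indices. We treat the Slepian–Wolf stage as ideal, so the server receives the indices without error at this cost. Let $R_{\rm sc}(K,D)$ be the infimum of the sum rate over all $n$ and all scalar codes satisfying (1).

### B. Entropy and Information Profiles

We measure signals in units of $\sigma_N$ unless $\sigma_N$ is shown. In these units $X\sim\mathcal N(0,s^{-2})$.

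For a randomized quantizer $q(\cdot\,;U)$, let $p_c(x)=\mathbb P(q(x+Z;U)=c\mid U)$. Its *profiles* are
$$H(x)=\mathbb E_U\sum_c\eta(p_c(x)),\qquad J(x)=\mathbb E_U\sum_c\frac{p_c'(x)^2}{p_c(x)},$$
where null cells are omitted. They are the entropy of the index at gradient value $x$ and its Fisher information about $x$. Selecting among several quantizers by the seed averages their profiles.

The ratio $p_c'/p_c$ is the mean of $Z$ given that $x+Z$ lies in cell $c$. Hence $J\le1$. For an event $\mathcal E$ of probability $t>0$, Jensen's inequality gives $e^{\lambda\mathbb E[Z|\mathcal E]}\le e^{\lambda^2/2}/t$ for every real $\lambda$. Therefore
$$|\mathbb E[Z\mid\mathcal E]|\le\sqrt{2\log(1/t)},\qquad\text{and so}\qquad J(x)\le2H(x). \tag{3}$$
The last inequality is the known general bound [11].

## IV. Sum-Rate Results

Define
$$r_{\rm sc}(\rho,s)=\inf\big\{\mathbb E H(X):\ \mathbb E[1/J(X)]\le1+\rho\big\}, \tag{4}$$
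where the infimum is over randomized scalar quantizers.

**Theorem 1.** *For every $K$ and $D>\sigma_N^2/K$,*
$$R_{\rm sc}(K,D)\ge K\,r_{\rm sc}(\rho,s)+\frac12\log\Big(1+\frac{\sigma_X^2}{D}\Big). \tag{5}$$
*For fixed $\rho,s>0$,*
$$\lim_{K\to\infty}\frac1K R_{\rm sc}\Big(K,\frac{(1+\rho)\sigma_N^2}{K}\Big)=r_{\rm sc}(\rho,s).$$

*Proof.* For achievability, we use a one-step estimator and remove its bias with the help of $o(K)$ workers. The converse applies the Cramér–Rao inequality at each gradient value. Details are in Appendices A and B. ∎

*Remark 1.* The constraint in (4) involves $\mathbb E[1/J]$, rather than $1/\mathbb E J$. A quantizer therefore cannot meet it by being informative only at rare gradient values. This matters because (3) is nearly tight far from a threshold.

## V. Explicit Formula for the Sum Rate

### A. Uniform Quantizers

The dithered uniform quantizer with step $\Delta$ is $q(y;U)=\lfloor(y+U)/\Delta\rfloor$, where $U$ is uniform on $[0,\Delta)$. Put
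$$p_\Delta(x)=\Phi(x+\Delta/2)-\Phi(x-\Delta/2).$$
Averaging over the dither shows that both profiles are constant, with values
$$h_\Delta=\frac1\Delta\int\eta(p_\Delta)\,dx,\qquad j_\Delta=\frac1\Delta\int\frac{p_\Delta'^2}{p_\Delta}\,dx.$$

**Lemma 1.** *The relations $\Gamma(h_\Delta)=j_\Delta$ and $\Gamma(0)=0$ define a continuous, strictly increasing, concave function from $[0,\infty)$ onto $[0,1)$. Moreover,*
$$j_\Delta<h_\Delta\le\frac{\sqrt{2\pi}}{\Delta},\qquad \lim_{r\to0}\frac{\Gamma(r)}r=1.$$

*Proof.* See Appendix C. ∎

### B. Optimality of Uniform Quantizers

The next theorem is our main result. Put
$$\beta(s)=\Big(1+\frac{s^2}4\Big)\Big(1+\frac{s}{\sqrt{2\pi}}\Big).$$

**Theorem 2.** *Every randomized scalar quantizer with $r=\mathbb E H(X)<\infty$ satisfies*
$$\mathbb E J(X)\le\Gamma(r)+s\sqrt{2(1+r)}. \tag{6}$$
*If $\mathbb E[1/J(X)]<\infty$, it also satisfies*
$$\mathbb E H(X)\cdot\mathbb E[1/J(X)]\ge\frac1{\beta(s)}. \tag{7}$$

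*Proof.* For each cell and each $x$, we find the interval whose probability has the same value and derivative at $x$. The length of this interval grows whenever the cell probability grows. Each monotone stretch of the cell probability can then be compared with a single interval. The complete proof is in Appendix D. ∎

*Remark 2.* The function $\Gamma(r)$ takes the place of $1-e^{-2r}$ in [1, Theorem 2]. Their slopes at zero are $1$ and $2$, respectively. This is the source of the factor two below.

*Remark 3.* The proof also gives an inequality with no error term. Let $V$ be uniform on any Borel set of finite positive length and independent of $Z$. If $\mathsf I$ denotes Fisher information and $\mathsf h$ differential entropy, then
$$\mathsf I(V+Z)\le\Gamma\big(\mathsf h(V+Z)-\mathsf h(V)\big),$$
where $\Gamma(\infty)=1$. Equality holds for every interval. To obtain this, apply Lemma 4 to the tangent lines of $\Gamma$ and let the window increase to $\mathbb R$.

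### C. Sum-Rate-Distortion Function

Let $r_{\rm un}(\rho)=\Gamma^{-1}\big(1/(1+\rho)\big)$. Equivalently, $r_{\rm un}(\rho)=h_\Delta$ for the step with $j_\Delta=1/(1+\rho)$.

**Corollary 1.** *For all $\rho,s>0$,*
$$\frac1{(1+\rho)\beta(s)}\le r_{\rm sc}(\rho,s)\le r_{\rm un}(\rho),\qquad \lim_{s\to0}r_{\rm sc}(\rho,s)=r_{\rm un}(\rho). \tag{8}$$
*For every $K$ and $D>\sigma_N^2/K$,*
$$R_{\rm sc}(K,D)\ge\frac{\sigma_N^2}{\beta(s)D}+\frac12\log\Big(1+\frac{\sigma_X^2}{D}\Big). \tag{9}$$

*Proof.* The uniform quantizer gives the upper bound in (8), and (7) gives the lower bound. Every feasible quantizer has $\mathbb EJ\ge1/(1+\rho)$ by Jensen's inequality. Applying (6) along a minimizing sequence yields
$$\Gamma\big(r_{\rm sc}(\rho,s)\big)\ge\frac1{1+\rho}-s\sqrt{2(1+r_{\rm un}(\rho))},$$
which proves the limit. Finally, (9) follows from (5) and (8), since $K/(1+\rho)=\sigma_N^2/D$. ∎

*Remark 4.* At fixed $D$, the first term of (2) tends to $\sigma_N^2/(2D)$ as $K\to\infty$. For small $s$, (9) nearly doubles this term, however many workers there are.

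Theorem 2 also applies to one encoder that observes $Y=X+N$, when the decoder knows $X$ and estimates $Y$. The Wyner–Ziv distortion at rate $r$ is $\sigma_N^2e^{-2r}$ [15].

**Corollary 2.** *Let $D_{\rm sc}^{\rm WZ}(r)$ be the infimum of the mean squared error over scalar quantizers $C=q(Y;U)$ with $H(C\mid X,U)\le r$. For every $r>0$,*
$$1-\Gamma(r)-s\sqrt{2(1+r)}\le\frac{D_{\rm sc}^{\rm WZ}(r)}{\sigma_N^2}\le1-\Gamma(r).$$

*Proof.* The rate is $\mathbb EH(X)$, and the conditional mean has error $\sigma_N^2(1-\mathbb EJ(X))$. The lower bound follows from (6), whose right side increases with $r$. The uniform quantizer with $h_\Delta=r$ attains the upper bound. ∎

## VI. Communication Cost Analysis

### A. Cost at Low Rate

The experiments in [1] recommend $\rho$ between $10$ and $100$. We therefore consider the penalty
$$\kappa(s)=\lim_{\rho\to\infty}\frac{r_{\rm sc}(\rho,s)}{r_\star(\rho)}.$$

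**Corollary 3.** *For every $s\in(0,\infty)$, this limit exists and satisfies*
$$1<\kappa(s)\le2,\qquad \kappa(s)\ge\frac2{\beta(s)}.$$
*Moreover, $\kappa(s)\to2$ as $s\to0$, and $\kappa(s)\to1$ as $s\to\infty$.*

*Proof.* See Appendix E. ∎

Different quantizers attain the two limits. When the global gradient dominates, a coarse dithered uniform quantizer is asymptotically best. When the noise dominates, a rarely exceeded threshold is asymptotically best, as in [10].

### B. Cost at Finite Parameters

Table I evaluates the lower bound in (8).

**Table I.** Lower bounds on $r_{\rm sc}(\rho,s)/r_\star(\rho)$, rounded down.

| $\sigma_X^2/\sigma_N^2$ | $1$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|
| $\rho=10$ | 1.09 | 1.65 | 1.82 | 1.90 |
| $\rho=100$ | 1.13 | 1.72 | 1.90 | 1.99 |
| $\rho\to\infty$ | 1.14 | 1.73 | 1.91 | 2 |

By (5), these factors apply to the first term of (2) for every $K$. They describe the whole sum rate only when $K$ is large enough for that term to dominate. For a small system, such as the ten workers simulated in [1], the logarithmic term can be the larger one.

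## VII. Conclusion

We characterized the many-worker rate of scalar quantization with ideal Slepian–Wolf coding for unbiased Gaussian aggregation. In the limit of strong correlation, uniform quantization is optimal at every rate, and its cost approaches twice the unrestricted benchmark as the rate tends to zero. In that regime, no choice of cells, dithers or decoder removes the loss.

At a fixed finite variance ratio, we have the variational formula (4) and bounds, but not the optimizing quantizer. The exact sum rate for fixed $K$ also remains open.

## Appendix A: Achievability of Theorem 1

Take $n=1$ and a quantizer that is feasible in (4) with finite entropy. By Lemma 1, there is a step $\Delta$ with $1/j_\Delta<1+\rho$. Mix this uniform quantizer in with a small probability. Since $t\mapsto1/t$ is convex, an arbitrarily small change in $\mathbb EH(X)$ ensures that
$$J(x)\ge\delta>0\ \text{ for all }x,\qquad \mathbb E[1/J(X)]<1+\rho.$$
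The workers will use independent seeds.

*Pilot workers.* Let $m=\lceil K^{2/3}\rceil$. Each of $2m$ workers uses a dithered uniform quantizer with random step $2\chi_3$, where $\chi_3$ is the length of a standard normal vector in $\mathbb R^3$. The cell midpoint differs from the input by $\chi_3$ times an independent uniform variable on $[-1,1]$. This error is standard normal and independent of the input. The construction is known; see [16].

Given $X=x$, averaging the midpoints in two groups of $m$ gives independent variables $\theta,\theta'\sim\mathcal N(x,\tau)$, where $\tau=2/m$. Assume that $K$ is large enough that $\tau<1/3$ and $2m<K$. By Lemma 1, each pilot's entropy profile is at most $\sqrt{2\pi}\,\mathbb E[1/(2\chi_3)]<\infty$.

*The estimator.* The other $K'=K-2m$ workers use the chosen quantizer. Write $O=(U,C)$ for one seed and index, and $\mathbb E_\theta$ for expectation when $Y=\theta+Z$. Define
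$$\psi_\theta(O)=\frac{\mathbb E_\theta[Z\mid O]}{J(\theta)}.$$
Then
$$\mathbb E_\theta\psi_\theta=0,\qquad \mathbb E_\theta[\psi_\theta Z]=1,\qquad \mathbb E_\theta\psi_\theta^2=\frac1{J(\theta)},\qquad \mathbb E_\theta\psi_\theta^4\le\frac3{\delta^4}. \tag{10}$$
The server computes
$$M=\mathbb E_{Y\sim\mathcal N(\theta',1-\tau)}[\psi_\theta(O)]-(\theta'-\theta),\qquad \hat X=\theta+\frac1{K'}\sum_k\psi_\theta(O_k)-M.$$
The expectation defining $M$ is over a fresh input and seed, with $\theta,\theta'$ fixed. Without $M$, this is the classical one-step estimator.

Averaging $\mathcal N(\theta',1-\tau)$ over $\theta'$ gives $\mathcal N(x,1)$. Hence
$$\mathbb E[M\mid\theta,X=x]=\mathbb E_x\psi_\theta-(x-\theta),$$
and so $\mathbb E[\hat X\mid\theta,X=x]=x$. The estimator is exactly unbiased.

*Distortion.* Given $(X,\theta)$, the sum and $M$ are independent. Thus
$$\mathbb E(\hat X-X)^2\le\frac{\mathbb E\psi_\theta(O)^2}{K'}+\mathbb EM^2. \tag{11}$$
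Put $d=\theta'-\theta$, and let $\Lambda$ be the density ratio of $\mathcal N(d,1-\tau)$ to $\mathcal N(0,1)$. By (10),
$$M=\mathbb E_\theta\big[\psi_\theta\,(\Lambda(Z)-1-dZ)\big].$$
Cauchy–Schwarz and a Gaussian integral give
$$\delta M^2\le\frac{e^{d^2/(1+\tau)}}{\sqrt{1-\tau^2}}-1-d^2.$$
Since $d\sim\mathcal N(0,2\tau)$,
$$\delta\,\mathbb EM^2\le\big((1-\tau)(1-3\tau)\big)^{-1/2}-1-2\tau=O(\tau^2)=o(1/K).$$

A change of measure from $\theta$ to $x$, followed by Cauchy–Schwarz and (10), gives
$$\mathbb E_x\psi_\theta^2\le\frac1{J(\theta)}+\frac{\sqrt3}{\delta^2}\big(e^{(x-\theta)^2}-1\big)^{1/2}.$$
The expectation of the last term tends to zero. Also $1/J$ is bounded, and the law of $\theta$ tends to that of $X$ in total variation. Therefore (11) yields
$$\limsup_{K\to\infty}K\,\mathbb E(\hat X-X)^2\le\mathbb E[1/J(X)]<1+\rho.$$

*Rate.* The indices are independent given $(X,U)$, and $I(X;\mathbf C\mid U)\le I(X;Y_1,\dots,Y_K)$. Hence
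$$H(\mathbf C\mid U)\le K'\,\mathbb EH(X)+O(m)+\tfrac12\log(1+K/s^2).$$
Divide by $K$, let $K\to\infty$, and take the infimum over quantizers. ∎

## Appendix B: Converse of Theorem 1

Consider a scalar code satisfying (1), with profiles $H_{k,i}$ and $J_{k,i}$. Condition on $X^n=x^n$. The observations form a Gaussian exponential family, and $\hat X_i$ is integrable at every parameter value. We may therefore differentiate the unbiasedness identity in $x_i$:
$$1=\mathbb E\Big[(\hat X_i-x_i)\sum_kN_{k,i}\Big]=\mathbb E\Big[(\hat X_i-x_i)\sum_k\mathbb E[N_{k,i}\mid C_{k,i},U]\Big].$$
The second equality follows by conditioning on $(\mathbf C,U)$. Given $U$, the terms of the last sum are independent and centered. The sum therefore has second moment $\sum_kJ_{k,i}(x_i)$, and Cauchy–Schwarz gives
$$\mathbb E[(\hat X_i-x_i)^2\mid X^n=x^n]\ge\Big(\sum_kJ_{k,i}(x_i)\Big)^{-1}.$$

Let $\bar H,\bar J$ be the averages of the $nK$ profiles. They are the profiles of the quantizer whose seed also selects $(k,i)$ uniformly. Averaging the last inequality and using convexity gives $\mathbb E[1/\bar J(X)]\le KD=1+\rho$. Hence
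$$\frac1nH(\mathbf C\mid X^n,U)=K\,\mathbb E\bar H(X)\ge K\,r_{\rm sc}(\rho,s).$$

By unbiasedness, $\sigma_X^2\hat X^n/(\sigma_X^2+D)$ has distortion at most $\sigma_X^2D/(\sigma_X^2+D)$. The Gaussian rate-distortion bound then gives, as in [1, Lemma 3],
$$\frac1nI(X^n;\mathbf C\mid U)\ge\frac1nI(X^n;\hat X^n)\ge\frac12\log\Big(1+\frac{\sigma_X^2}D\Big).$$
Adding the two bounds proves (5). ∎

## Appendix C: Proof of Lemma 1

Let $V$ be uniform on $[-\frac12,\frac12]$. The density of $\Delta V+Z$ is $p_\Delta/\Delta$. Hence $V+Z/\Delta$ has differential entropy $h_\Delta$ and Fisher information $\Delta^2j_\Delta$. De Bruijn's identity, $\frac d{dt}\mathsf h(V+\sqrt tZ)=\frac12\mathsf I(V+\sqrt tZ)$, gives
$$\frac{dh_\Delta}{d\Delta}=-\frac{j_\Delta}\Delta. \tag{12}$$
Put $\mathcal H(\Delta)=\Delta h_\Delta$ and $\mathcal J(\Delta)=\Delta j_\Delta$. Then $\mathcal J=\mathcal H-\Delta\mathcal H'$, so $\mathcal J'=-\Delta\mathcal H''$.

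Apply $\partial_a\partial_b$ to
$$\mathcal H(b-a)=\int\eta\big(\Phi(x-a)-\Phi(x-b)\big)\,dx.$$
The differentiated integrands have Gaussian tails, locally uniformly in $a<b$. We obtain
$$\mathcal J'(\Delta)=\Delta\int\frac{\varphi(x-\Delta/2)\,\varphi(x+\Delta/2)}{p_\Delta(x)}\,dx=\mathbb E\frac1{S(Z,\Delta)}, \tag{13}$$
where
$$S(z,\Delta)=\int_{-1/2}^{1/2}\cosh(z\Delta v)\,e^{\Delta^2(1/4-v^2/2)}\,dv.$$

The function $S$ increases strictly in $\Delta$, equals $1$ at $\Delta=0$, and is at least $e^{\Delta^2/8}$. Also $\mathcal J(0+)=0$, because $j_\Delta\le1$. Thus $\mathcal J$ increases to a limit $c\le\sqrt{2\pi}$. Moreover $j_\Delta$, the average of $\mathcal J'$ over $(0,\Delta)$, decreases strictly from $1$ to $0$.

The function $t\mapsto\eta(1-t)$ is concave and vanishes at zero, so it is subadditive. Applying this to the two tails that make up $1-p_\Delta$ gives $\mathcal H\le2\int\eta(\Phi)<\infty$. Hence $h_\Delta\to0$ as $\Delta\to\infty$, and (12) yields
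$$h_\Delta=\int_\Delta^\infty\frac{\mathcal J(t)}{t^2}\,dt.$$
It follows that $h_\Delta$ decreases strictly from $\infty$ to $0$, that $j_\Delta<h_\Delta\le c/\Delta$, and that $j_\Delta/h_\Delta\to1$ as $\Delta\to\infty$.

It remains to prove concavity. By (12),
$$\Gamma'(h_\Delta)=1-\frac{\Delta\mathcal J'(\Delta)}{\mathcal J(\Delta)}.$$
Since $h_\Delta$ decreases, it suffices to show that $t\mapsto\log\mathcal J(e^t)$ is concave. By (13),
$$\mathcal J(e^t)=\iint\mathbf 1\{a\le t\}\,\frac{2e^{a+b}\varphi(e^b)}{S(e^b,e^a)}\,da\,db.$$
The power series of $S(z,\Delta)$ has nonnegative coefficients, so $S(e^b,e^a)$ is log-convex in $(a,b)$. The integrand is therefore log-concave in $(t,a,b)$. Prékopa's theorem [17] states that integrating out variables preserves log-concavity, which completes the proof. ∎

## Appendix D: Proof of Theorem 2

For a Borel set $A$ of positive length, write $p(x)=\int_A\varphi(y-x)\,dy$.

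### 1) Tangent intervals

Slide an interval $[a,b]$ to the right while keeping its standard normal mass equal to $t\in(0,1)$. Then $\varphi(a)\,da=\varphi(b)\,db$. Its first moment $\int_a^by\varphi(y)\,dy$ changes by $(b-a)\varphi(a)\,da>0$, and runs between the moments of the two half-lines of mass $t$. Once its center is positive, its length increases too, because $\varphi(a)>\varphi(b)$.

For $0<t\le p_\ell(0)$, let $v_\ell(t)$ be the value of $|p_\ell'|$ at the points where $p_\ell=t$. This is the first moment of the interval with length $\ell$, mass $t$ and nonnegative center. The preceding observation shows that
$$v_\ell(t)\ \text{increases with }\ell,\qquad v_\ell(t)\le v_\infty(t):=\varphi(\Phi^{-1}(t)). \tag{14}$$

**Lemma 2.** *Let $A$ be bounded. For each $x$, there is a unique bounded interval $[a(x),b(x)]$ whose Gaussian smoothing has value $p(x)$ and derivative $p'(x)$ at $x$. Its length $\ell(x)$ is smooth and satisfies*
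$$|p'(x)|=v_{\ell(x)}(p(x)),\qquad \ell'(x)\,p'(x)\ge0.$$

*Proof.* The numbers $p(x)$ and $p'(x)$ are the standard normal mass and first moment of $A-x$. Among sets of given mass, only half-lines have extreme first moment, up to null sets. The sliding argument therefore gives existence, uniqueness and the first identity.

Let $P(x;a,b)=\int_a^b\varphi(y-x)\,dy$, $\varphi_a=\varphi(a-x)$ and $\varphi_b=\varphi(b-x)$. The Jacobian of $(P,P_x)$ with respect to $(a,b)$ is $-\varphi_a\varphi_b(b-a)\ne0$. Thus $a(x)$ and $b(x)$ are smooth.

Differentiating $p=P$ and using $p'=P_x$ gives $\varphi_aa'=\varphi_bb'$. Call this common value $\xi$. Differentiating $p'=P_x$ gives
$$\xi\,(b-a)=p''-P_{xx}=\int(\mathbf 1_A-\mathbf 1_{[a,b]})(y)\,(y-a)(y-b)\,\varphi(y-x)\,dy.$$
In the integral we replaced $(y-x)^2-1$ by $(y-a)(y-b)$. This is allowed because their difference is affine in $y$, and the two sets have equal mass and first moment.

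The integrand is nonnegative both inside and outside $[a,b]$, so $\xi\ge0$. This sign-change argument is of the classical Karlin–Novikoff type [18]. Finally, $p'=\varphi_a-\varphi_b$, and hence
$$\ell'=\xi\Big(\frac1{\varphi_b}-\frac1{\varphi_a}\Big)=\frac{\xi\,p'}{\varphi_a\varphi_b}.\qquad∎$$

### 2) A single interval

Call $(\lambda,\mu)$ *admissible* if $\lambda>0$, $\mu\ge0$ and $j_\ell\le\lambda h_\ell+\mu$ for all $\ell>0$. By Lemma 1, the pair $(1,0)$ is admissible. So are the slope and intercept of the tangent to $\Gamma$ at any $r>0$. Define
$$G[p]=\frac{p'^2}p-\lambda\eta(p)-\mu p.$$

**Lemma 3.** *For an admissible pair, $\ell>0$ and $0\le x_1\le x_2$,*
$$\int_0^{x_2}G[p_\ell]\le0,\qquad \int_{x_1}^{x_2}G[p_\ell]\le\max\Big\{0,\int_{x_1}^\infty G[p_\ell]\Big\}.$$

*Proof.* Let $\zeta=(\log p_\ell)'$, which is negative on $(0,\infty)$. We first show that $\zeta''\le0$ there.

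Fix $x>0$. Let $f$ be the density of $\mathcal N(x,1)$ conditioned on $[-\ell/2,\ell/2]$, and let $\bar y$ be its mean. Then $\zeta(x)=\bar y-x$, and $\zeta''(x)$ is the third central moment of $f$. For $u>0$, put $d(u)=f(\bar y+u)-f(\bar y-u)$, and let $u_0=\ell/2-\bar y$.

For $u<u_0$ we have $d(u)\ge0$, because $x>\bar y$. For $u>u_0$ we have $d(u)\le0$, because $f(\bar y+u)=0$. Since $\int_0^\infty u\,d(u)\,du=0$,
$$\zeta''(x)=\int_0^\infty u\,(u^2-u_0^2)\,d(u)\,du\le0.$$

Now write $G[p_\ell]=p_\ell\,g$, where $g=\zeta^2+\lambda\log p_\ell-\mu$. We have $g(0)<0$ and $g'=\zeta\,(2\zeta'+\lambda)$. As $\zeta<0$ and $\zeta'$ is nonincreasing, $g$ first decreases and then increases, with either phase possibly empty. So $g$ changes sign at most once on $(0,\infty)$, from negative to positive.

Consequently $W(x)=\int_0^xG[p_\ell]$ also first decreases and then increases. Thus $W(x_2)\le\max\{W(x_1),W(\infty)\}$, which is the second claim. The first follows on taking $x_1=0$, because
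$$W(\infty)=\frac\ell2\,(j_\ell-\lambda h_\ell-\mu)\le0.\qquad∎$$

### 3) An arbitrary cell

**Lemma 4.** *For an admissible pair, any Borel set $A$ of positive length, and $x_-<x_+$,*
$$\int_{x_-}^{x_+}G[p]\le B(p(x_-))+B(p(x_+)), \tag{15}$$
*where $B(t)=t\sqrt{2(1+\log(1/t))}$. For $(\lambda,\mu)=(1,0)$, the inequality also holds with $B(t)=\eta(t)/2$.*

*Proof.* We may assume that $A$ is bounded. Indeed, the smoothings of $A\cap[-T,T]$ and their derivatives converge uniformly on the window as $T\to\infty$. The limit $p$ is positive there, and both choices of $B$ are continuous.

The function $p$ is now analytic and nonconstant. Its critical points divide the window into finitely many pieces, on each of which it is strictly monotone. Consider one piece. Let $t_0<t_1$ be the endpoint values of $p$, let $x^*$ be the endpoint where $p=t_1$, and put $\ell^*=\ell(x^*)$.

By Lemma 2, $\ell(x)\le\ell^*$ on the piece. By (14), $|p'|\le v_{\ell^*}(p)$ there. The function
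$$\Psi(t,v)=\frac vt-\frac{\lambda\eta(t)+\mu t}{v}$$
increases with $v>0$. Changing variables to $t=p(x)$ therefore gives
$$\int_{\rm piece}G[p]=\int_{t_0}^{t_1}\Psi(t,|p'|)\,dt\le\int_{t_0}^{t_1}\Psi(t,v_{\ell^*}(t))\,dt=\int_{x_1}^{x_2}G[p_{\ell^*}],$$
where $0\le x_1<x_2$ are defined by $p_{\ell^*}(x_1)=t_1$ and $p_{\ell^*}(x_2)=t_0$.

If $p'(x^*)=0$, the tangent interval is centered at $x^*$, so $x_1=0$. The piece then contributes at most zero by Lemma 3.

Otherwise $x^*$ is an end of the window, and each end belongs to only one piece. By Lemma 3 and (14), such a piece contributes at most $\max\{0,F(t_1)\}$, where
$$F(t)=\int_0^t\Psi(u,v_\infty(u))\,du.$$
It remains to show that $F\le B$.

For any admissible pair, (3) gives $v_\infty(u)/u\le\sqrt{2\log(1/u)}$. By Jensen's inequality,
$$F(t)\le\int_0^t\sqrt{2\log(1/u)}\,du\le t\sqrt{2(1+\log(1/t))}.$$

For $(\lambda,\mu)=(1,0)$, differentiation verifies that
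$$F(\Phi(u))=\int_{-\infty}^u\Big(\frac{\varphi^2}\Phi-\eta(\Phi)\Big)=\varphi(u)+\big(u\Phi(u)+\varphi(u)\big)\log\Phi(u).$$
Put $m=\varphi/\Phi$, $k=u+m$ and $y=F(\Phi)/\eta(\Phi)$. Then $y=m/(-\log\Phi)-k$ and $m'=-mk$, which give
$$y'=y(y+k)-k'. \tag{16}$$

We claim that $k'\le\frac14+\frac k2$. Sampford's inequalities [19] state that $-1<m'<0$ and $m''>0$. Thus $k$ is positive and increasing. Also $k'<k^2$, since $m''=m(k^2-k')$.

- For $u\le0$, we have $k\le\sqrt{2/\pi}<0.8$, so $k'<k^2\le\frac14+\frac k2$.
- For $u\ge0$, the identity $k'=1-mk$ reduces the claim to $k(\frac12+m)\ge\frac34$. The values of $m$ at $0,\frac12,1,\frac32$ exceed $0.79,\,0.50,\,0.28,\,0.13$. By monotonicity, the product exceeds $0.79,\,0.78,\,0.80$ on the three intervening intervals. For $u\ge\frac32$, it suffices that $k>\frac32$.

Wherever $y>\frac12$, equation (16) now gives
$$y'\ge\big(y-\tfrac12\big)\big(y+\tfrac12+k\big)\ge\big(y-\tfrac12\big)^2.$$
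If $y$ ever exceeded $\frac12$, it would blow up at a finite value of $u$. Since $y$ is continuous on $\mathbb R$, we conclude that $y\le\frac12$. ∎

### 4) Completion of the proof

Sum (15) over the cells of the quantizer and average over the seed. Using Jensen's inequality for the square root, we obtain
$$\int_{-T}^TJ\le\int_{-T}^T(\lambda H+\mu)+\varepsilon(-T)+\varepsilon(T).$$
Here $\varepsilon=\sqrt{2(1+H)}$ in general, and we may take $\varepsilon=H/2$ when $(\lambda,\mu)=(1,0)$.

Let $w$ be even, Lipschitz, nonincreasing on $[0,\infty)$ and zero at infinity. Multiplying by $|w'(T)|$ and integrating over $T>0$ gives
$$\int wJ\le\int w\,(\lambda H+\mu)+\int|w'|\sqrt{2(1+H)}, \tag{17}$$
$$\int wJ\le\int\big(w+\tfrac12|w'|\big)H. \tag{18}$$

Let $\gamma$ be the density of $X$, so that $|\gamma'(x)|=s^2|x|\gamma(x)$. If $r=0$, then (6) follows from (3). Otherwise, use (17) with $w=\gamma$ and the tangent to $\Gamma$ at $r$. The first term on the right is $\Gamma(r)$. By Cauchy–Schwarz, the second is at most $s\sqrt{2(1+r)}$. This proves (6).

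For (7), take $w=\gamma v$ with $v(x)=(1+s^2|x|/2)^{-1}$. Then
$$w+\tfrac12|w'|=\gamma\,\big(1+s^2v^2/4\big),$$
so (18) gives $\mathbb E[vJ]\le(1+s^2/4)\,\mathbb EH$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E[vJ]\;\mathbb E[1/J]\ge\big(\mathbb E\sqrt v\big)^2\ge\frac1{1+s^2\,\mathbb E|X|/2}=\frac1{1+s/\sqrt{2\pi}}.$$
These two bounds prove (7). ∎

## Appendix E: Proof of Corollary 3

Let $\Pi(s)$ be the infimum of $\mathbb EH\cdot\mathbb E[1/J]$ over quantizers for which both factors are finite. From (4), $(1+\rho)r_{\rm sc}\ge\Pi(s)$.

Conversely, take a quantizer with $d=\mathbb E[1/J]\le1+\rho$. Use it with probability $d/(1+\rho)$, and use a constant quantizer otherwise. The mixture is feasible in (4) and has rate $d\,\mathbb EH/(1+\rho)$. Hence $(1+\rho)r_{\rm sc}\to\Pi(s)$ as $\rho\to\infty$. Since $(1+\rho)r_\star\to\frac12$, we obtain $\kappa(s)=2\Pi(s)$.

Lemma 1 gives $\Pi\le1$, and (7) gives $\Pi\ge1/\beta(s)$. In particular, $\kappa(s)\to2$ as $s\to0$. Also $\Pi\ge\frac12$, by (3) and Jensen's inequality.

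Suppose that $\Pi(s)=\frac12$. Take a minimizing sequence, and multiply both profiles of each quantizer by its value of $\mathbb E[1/J]$. The rescaled functions still satisfy $J\le2H$ and (18). They also satisfy $\mathbb E[1/J]=1$ and $\mathbb EH\to\frac12$. Therefore $\mathbb EJ\to1$ and $\mathbb E|2H-J|\to0$. Moreover,
$$\big(\mathbb E|J-1|\big)^2\le\mathbb EJ\cdot\mathbb E\big(\sqrt J-1/\sqrt J\big)^2=\mathbb EJ\,(\mathbb EJ-1)\to0.$$
Thus $J\to1$ and $H\to\frac12$ in $L^1$ on bounded intervals. Taking $w(x)=\max\{2-|x|,0\}$ in (18) gives $4\le3$, a contradiction. Hence $\kappa(s)>1$.

Finally, consider the quantizer $\mathbf 1\{y>t\}$. Its entropy profile is bounded, and $1/J(x)\le\frac\pi2e^{(x-t)^2}$. Write $X=Z/s$. As $s\to\infty$, dominated convergence gives
$$\mathbb EH\cdot\mathbb E[1/J]\to\frac{H(0)}{J(0)}=\frac{\big[\eta(\Phi(t))+\eta(\Phi(-t))\big]\,\Phi(t)\Phi(-t)}{\varphi(t)^2}.$$
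Since $\Phi(-t)\sim\varphi(t)/t$, the right side tends to $\frac12$ as $t\to\infty$. Hence $\kappa(s)\to1$ as $s\to\infty$. ∎
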